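# Active prediction in Ising models on chains and trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is drawn from a known ferromagnetic Ising model, and we may query $B$ of its labels adaptively before predicting the rest. Mahalanabis and Štefankovič determined the optimal error up to a constant factor for the continuous chain of length $L\ge1$, and left open the cases of short chains and of trees. We first find the exact asymptotics for chains of every length: as $h=L/(B+1)\to0$, the optimal error is $(1+o(1))(h^2/6+L/2^{B+2})$. For long chains we also find the second-order term. Then we show that on every $n$-vertex tree, with arbitrary positive couplings, a polynomial-time strategy with $O(B+\log\log n)$ queries has error no larger than that of the best adaptive strategy with $B$ queries.

## 1 Introduction

In active prediction the vertices of a graph carry random labels with a known joint distribution. A strategy queries a limited number of vertices and then guesses the other labels, aiming for a small expected fraction of mistakes. Mahalanabis and Štefankovič [12] studied this problem for the continuous limit of the Ising chain. For length $L\ge1$ and budget $B$ large compared to $L$, they proved that the optimal adaptive error lies between $\frac19(L/(B+1))^2$ and $21(L/B)^2$. They asked what happens for $L\le1$, and whether a strategy like theirs, a fixed grid followed by binary search, is optimal on trees.

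We strengthen their theorem in two ways. On the chain we replace the two bounds by an asymptotic equality valid for all $L$ (Proposition 1). On an arbitrary tree we give a grid-and-search strategy that matches the optimal adaptive error with no loss (Proposition 5). It needs a constant factor more queries, plus $O(\log\log n)$, and this limit holds for every sample. The constant is independent of the tree and its couplings, but it is large and we have not optimized it. Along the way we show that the quadratic advantage of adaptivity found in [12] is the largest possible on trees (Proposition 4).

### 1.1 Related work

The closest work is [12]. From it we take the model, the posterior formulas for a path, the grid-and-search plan, and the observation that the most favorable outcome is the one in which all answers agree.

Krause and Guestrin [10] give dynamic programs for choosing observations on chains and on trees with few leaves, and prove hardness for general polytree models. The papers [9, 4] treat non-adaptive selection against adversarial labels, and [1, 5] use binary search along paths to recover a cut. Price and Zhou [13] use multiplicative weights to compete with the optimal agnostic active learner for a class $H$, losing a factor $O(\log|H|)$ in queries. We know of no earlier efficient strategy for Ising models on all trees that matches the optimal adaptive error within a constant factor in budget once $B\ge\log\log n$.

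Our proof for trees uses a submodularity theorem of Bresler, Koehler and Moitra [3], which rests on the GHS inequality [8]. Our search shares one budget among many binary searches, in the spirit of Fredman [6] and Gao et al. [7]. Ranking outcomes by probability is familiar from guessing problems [2], and the random coloring in Section 5 is a standard device for comparing sums of independent variables [11].

## 2 The model

Let $T=(V,E)$ be a rooted tree with $n\ge2$ vertices and couplings $\beta_e>0$. The labels $X\in\{-1,+1\}^V$ have probability proportional to $\exp(\sum_{uv\in E}\beta_{uv}X_uX_v)$. The products $X_uX_v$ along the edges are independent, with means $\lambda_e=\tanh\beta_e$.

View each edge as an interval of *length* $-\frac12\ln\lambda_e$. A sample can then be generated as follows. Give the root a uniform label, place a rate-one Poisson process of *flips* on the edges, and change the label at every flip. The same construction on $[0,L]$ gives the continuous chain. There any point may be queried and, as in [12], the two endpoint labels are free.

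A strategy with budget $B$ is a decision tree of depth at most $B$. Randomization does not help, and at each leaf it is best to predict the more likely label of every point. The *error* is the expected fraction of vertices (or of $[0,L]$) predicted wrongly. We write $\mathrm{opt}_T(B)$ and $\mathrm{opt}(L,B)$ for the infimum of the error on the tree and on the chain. Throughout, $\log$ has base 2.

Suppose that only the endpoint labels of a path of length $\ell$ are known. By [12, (10) and (11)], if they agree then a point at distance $d$ from an endpoint is mispredicted with probability

$$a(\ell,d)=\frac{\sinh d\,\sinh(\ell-d)}{\cosh\ell}=\tfrac12\sinh(2d)\tanh\ell-\sinh^2d. \tag{1}$$

If they disagree and $d\le\ell/2$, the probability is

$$a(\ell,d)+\frac{\sinh 2d}{\sinh 2\ell}. \tag{2}$$

The next two sections address the following versions of the questions in [12].

**Question 1** *What is the asymptotic value of $\mathrm{opt}(L,B)$, with no restriction on $L$?*

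**Question 2** *Can an efficient grid-and-search strategy compete with $\mathrm{opt}_T(B)$ on every tree?*

## 3 Ising model in 1-d

Integrating (1) and the second term of (2) over an interval gives

$$f(\ell)=\frac{\ell-\tanh\ell}{2},\qquad \xi(\ell)=\frac{\tanh\ell-\tanh(\ell/2)}{2}=\frac{\cosh\ell-1}{\sinh2\ell}. \tag{3}$$

The function $f$ is convex with $f(0)=0$, and hence superadditive. We have $f(\ell)\le\ell^3/6$ and $\xi(\ell)\le\ell/4$, and both bounds are tight up to a factor $1-O(\ell^2)$.

If the queries leading to a leaf cut $[0,L]$ into intervals of lengths $\ell_i$, define the *cost* of the leaf as

$$\sum_i f(\ell_i)+\sum_{i\text{ disagreeing}}\xi(\ell_i). \tag{4}$$

The error of a strategy is its expected cost divided by $L$.

**Proposition 1.** *Let $h=L/(B+1)$. As $h\to0$, uniformly over $L>0$ and integers $B\ge0$,*

$$\mathrm{opt}(L,B)=(1+o(1))\left(\frac{h^2}{6}+\frac{L}{2^{B+2}}\right). \tag{5}$$

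*If moreover $L\ge\log^3(1/h)$, then*

$$\mathrm{opt}(L,B)=\frac{h^2}{6}+\frac23h^3\log\frac1h+O(h^3). \tag{6}$$

**Proof:**

Let $t=\lceil\log(1/h)\rceil$, and let $N$ be the number of flips, a Poisson variable with mean $L$.

*Upper bounds.* For $0\le r\le B$, let $G_r$ be the following strategy. Cut $[0,L]$ into $m=B+1-r$ equal intervals. If $K$ of them disagree, do $\lfloor r/K\rfloor$ steps of binary search in each of these. Since $K\le N$ and $f$ is superadditive, the cost divided by $L$ is at most

$$\frac{L^2}{6m^2}+\frac{N}{4m}2^{-\lfloor r/N\rfloor}, \tag{7}$$

where the last term is zero if $N=0$.

Suppose first that $B\ge t^3$. Take $s=\lceil L+2\sqrt{Lt}+2t\rceil$ and $r=2ts$, so that $\rho:=r/(B+1)=O(th+1/t)=o(1)$. Bernstein's inequality, $\Pr(N\ge L+y)\le\exp(-y^2/(2L+2y/3))$, gives $\Pr(N\ge s)\le e^{-2t}\le h^2$. Hence

$$\mathbf E\big[N2^{-\lfloor r/N\rfloor}\big]=L\,\mathbf E\big[2^{-\lfloor r/(N+1)\rfloor}\big]\le L(2^{-2t}+h^2)\le2Lh^2,$$

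and the error of $G_r$ is at most

$$\frac{h^2}{6(1-\rho)^2}+\frac{h^3}{2(1-\rho)}. \tag{8}$$

This is $(1+o(1))h^2/6$. If $L\ge\log^3(1/h)$, we are in this case for small $h$, and $s=L(1+O(1/t))$. Then $\rho=2h\log(1/h)+O(h)$, so (8) gives the upper bound in (6).

Now suppose that $B<t^3$. Then $L=o(1)$ and $L^3=h^3(B+1)^3=o(h^2)$. If the endpoints disagree, spend all queries on binary search. This happens with probability at most $L$, so it contributes at most $L(2^{-B-2}+L^2/6)=L2^{-B-2}+o(h^2)$ to the error.

If the endpoints agree, use $G_r$ with $r=\lfloor\sqrt B\rfloor$. Here $N$ is even, $\Pr(N=2)\le L^2/2$, and $\mathbf E[N;N\ge4]\le L^4$. By (7) the contribution is at most $c_Bh^2+o(h^2)$, where

$$c_B=\frac{(B+1)^2}{6m^2}+\frac{(B+1)^2}{4m}2^{-\lfloor r/2\rfloor}.$$

The sequence $c_B$ tends to $1/6$, which settles the case $B>t/2$. If $B\le t/2$, then $c_B=O(1)$ and $h^2\le(h2^B)L2^{-B}=o(L2^{-B})$. This proves the upper bound in (5).

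*Lower bound in (5).* We may assume that the strategy always queries $B$ distinct interior points. By convexity, the first sum in (4) contributes at least $f(h)/h=h^2/6-O(h^4)$ to the error. If $B\ge t^3$ this suffices, because $L2^{-B}=h(B+1)2^{-B}=o(h^2)$.

Otherwise $L=o(1)$. Condition on the label of $0$ and on the event $N=1$, which has probability $Le^{-L}$. The flip is uniform, and the positions that lead to a given leaf form the disagreeing interval of that leaf. So at most $2^B$ such intervals, of lengths $y_i$, partition $[0,L]$. The conditional expectation of the second sum in (4) is

$$\sum_i\frac{y_i}{L}\xi(y_i)\ge(1-o(1))\sum_i\frac{y_i^2}{4L}\ge(1-o(1))\frac{L}{2^{B+2}}.$$

Multiplying by $Le^{-L}$ and dividing by $L$ completes the proof of (5).

*Lower bound in (6).* Put

$$\gamma(\ell)=f(\ell)-f(h)-f'(h)(\ell-h)\ge0,\qquad \mu=\gamma(0)=h^3/3+O(h^5).$$

The cost (4) equals $(B+1)f(h)+Y$, where $Y=\sum_i\gamma(\ell_i)+\sum_{i\text{ disagreeing}}\xi(\ell_i)$. We have $\gamma(\ell)=f(\ell)+\mu-f'(h)\ell$ and $f'(h)\le h^2/2$, and $f(\ell)/\ell$ is increasing. Thus, for small $h$,

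$$\gamma(\ell)\ge\mu(1-2\ell/h)\ \text{ for all }\ell,\qquad \gamma(\ell)\ge h\ell/8\ \text{ for }\ell\ge\sqrt h. \tag{9}$$

Divide $[0,L]$ into $B+1$ windows of length $h$. Call a window *good* if it contains exactly one flip and no other flip is within distance $\sqrt h$ of the window. This has probability at least $h(1-O(\sqrt h))$. For a good window $W$, let $q_W$ be the number of queries in its interior. Let $I_W$ be the final interval containing its flip, and let $y_W=|I_W\cap W|$. We claim that

$$Y\ge\sum_{W\text{ good}}\Big(\mu(q_W-3)+\min\{y_W/5,\ h^{3/2}/16\}\Big). \tag{10}$$

At least $q_W-1$ final intervals lie inside $W$. By (9), their $\gamma$-terms sum to at least $\mu(q_W-3)$. If $|I_W|\le\sqrt h$, then $I_W$ contains only one flip, so it disagrees and its $\xi$-term is at least $y_W/5$. If $|I_W|>\sqrt h$, then $I_W$ contains the flips of at most $2|I_W|/\sqrt h$ good windows. By (9), each can be given a share $h^{3/2}/16$ of $\gamma(|I_W|)$. No part of $Y$ has been used twice, so (10) holds.

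Condition on $W$ being good, on the flips outside $W$, and on the label of $0$. The flip in $W$ is uniform, and only queries in the interior of $W$ have undetermined answers. The strategy is now a binary search for this flip, in which the leaf reached has probability $y_W/h$. Expected depth is at least entropy, so $\mathbf E q_W\ge\mathbf E\log(h/y_W)$. For $0<y\le h$,

$$\mu\log(h/y)+\min\{y/5,\ h^{3/2}/16\}\ge\mu\log(h/\mu)-O(\mu).$$

Indeed, $u/5-\log u$ is bounded below (take $u=y/\mu$), and $h^{3/2}/16\ge\mu\log(h/\mu)$ for small $h$. Summing over the windows gives

$$\mathbf EY\ge L(1-O(\sqrt h))\,\mu\,(2\log(1/h)-O(1)),$$

and the lower bound in (6) follows. ■

*Remark 1.* It follows that $\mathrm{opt}(L,B)=\Theta(h^2+L2^{-B})$ whenever $h\le1$, since both sides are of constant order when $h$ is bounded away from zero. So the lower bound of [12, Proposition 8] has the right order, which closes the gap for $L\le1$.

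## 4 Ising model on trees

From now on $1\le B\le n$. For $S\subseteq V$ let

$$\Phi(S)=\sum_{v\in V}\Pr(X_v=-1\mid X_u=+1\text{ for all }u\in S).$$

**Proposition 2.** (Bresler, Koehler and Moitra [3]) *In a ferromagnetic Ising model with no external field, the function $S\mapsto\mathbf E[X_v\mid X_u=+1\text{ for all }u\in S]$ is non-decreasing and submodular for each $v$. Consequently, for $S\subseteq S'$ and any vertex $u$,*

$$0\le\Phi(S')-\Phi(S'\cup\{u\})\le\Phi(S)-\Phi(S\cup\{u\}).$$

The *skeleton* of $S$ is the smallest subtree containing $S$. Call $S$ *closed* if it contains the root and every vertex with two or more children in the skeleton. A closed set cuts its skeleton into $|S|-1$ paths, which we call *segments*.

Let $\pi(v)$ be the skeleton vertex nearest to $v$. If $S$ is closed, then so is $S\cup\{u,\pi(u)\}$. We refer to this operation as adding $u$ *with closure*. Put $\rho_v=e^{-2\,\mathrm{dist}(v,\pi(v))}$, and give each skeleton vertex $x$ the *weight*

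$$w(x)=\sum_{v:\,\pi(v)=x}\rho_v.$$

Each weight is at least 1, and the weights sum to at most $n$. For an interior vertex $x$ of a segment $P$ of length $\ell_P$, let $d_x$ be its distance to the nearer endpoint. Sums over $x\in P$ run over interior vertices.

Given the labels of a closed set $S$, the flips on the segments are independent Poisson processes conditioned on their parities. The flips off the skeleton are unaffected. Hence $\mathbf E[X_v\mid X_S]=\rho_v\mathbf E[X_{\pi(v)}\mid X_S]$, and (1) gives

$$\Phi(S)=\sum_v\frac{1-\rho_v}{2}+\sum_P\sum_{x\in P}w(x)\,a(\ell_P,d_x). \tag{11}$$

By (2), the expected number of mistakes given $X_S$ is

$$\Phi(S)+\sum_{P\text{ disagreeing}}\mathrm{ex}(P),\qquad\text{where }\ \mathrm{ex}(P)=\sum_{x\in P}w(x)\frac{\sinh2d_x}{\sinh2\ell_P}. \tag{12}$$

We call $\mathrm{ex}(P)$ the *excess* of $P$. In statements about running time, the $\lambda_e$ are rational numbers given as input.

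**Proposition 3.** *A set $S_0$ minimizing $\Phi$ among closed sets of size at most $2B$ can be found in polynomial time. It satisfies $\Phi(S_0)\le n\,\mathrm{opt}_T(B)$.*

**Proof:**

Query the root and then run an optimal strategy, adding each of its queries with closure. The first query needs no extra vertex, so every leaf has a closed set of size at most $2B$. Extra queries cannot increase the error, and (12) gives the inequality.

For the algorithm, let $T_u$ be the subtree rooted at $u$. Let $F(u,m)$ be the minimum of $\Phi$, in the model on $T_u$, over closed sets with at most $m$ vertices besides $u$. For a child $c$ of $u$, such a set either misses $T_c$, or has a vertex $s\in T_c$ such that all its vertices in $T_c$ lie in $T_s$. So the least contribution $H(c,m)$ of $T_c$, using at most $m$ vertices, is the smaller of $\sum_{v\in T_c}\Pr(X_v=-1\mid X_u=1)$ and, for $m\ge1$,

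$$\min_{s\in T_c}\Big(F(s,m-1)+\sum_{v\in T_c\setminus T_s}\Pr(X_v=-1\mid X_u=X_s=1)\Big).$$

Finally, $F(u,m)$ is the minimum of $\sum_cH(c,m_c)$ subject to $\sum_cm_c\le m$. It is computed by adding one child at a time. ■

**Proposition 4.** *The non-adaptive strategy that queries the at most $2B$ vertices of $S_0$ has error at most $\sqrt{\mathrm{opt}_T(B)}$.*

**Proof:**

Predict $X_v$ by the label of the nearer endpoint of the segment containing $\pi(v)$, or by $X_{\pi(v)}$ if $\pi(v)\in S_0$. Let $d$ be the distance from $\pi(v)$ to the vertex used, and let $p=e^{-d}\sinh d$. The prediction fails with probability $p_v=(1-\rho_v)/2+\rho_vp$. For $\ell\ge2d$,

$$a(\ell,d)\ge a(2d,d)=\sinh^2d/\cosh2d\ge p^2.$$

By convexity $p_v^2\le(1-\rho_v)/4+\rho_vp^2$, which is at most the contribution of $v$ to (11). Therefore $(\frac1n\sum_vp_v)^2\le\Phi(S_0)/n\le\mathrm{opt}_T(B)$. ■

On the continuous chain this square-root relation is tight up to constants, by [12, Propositions 2 and 4].

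If we query $S_0$ and bisect every disagreeing segment down to a single edge, all the excess disappears. This already gives error at most $\mathrm{opt}_T(B)$, but with $O(B\log n)$ queries. To remove the logarithmic factor, the searches must stop early and share their budget. We use the following strategy.

**The grid.** Starting from $S_0$, add $B$ vertices greedily, each time decreasing $\Phi$ as much as possible. Let $S$ be the closed set obtained by adding these vertices to $S_0$ with closure, so that $|S|\le4B$. Query $S$.

Call a segment *short* if its length is at most $\ln50$, and *long* otherwise. Let $P_1,\dots,P_k$ be the short disagreeing segments, so $k\le4B$. Only these will be searched.

**Cells.** For an edge $e$ of $P_i$, let $z(e)\in[0,n)$ be the total weight of the interior vertices of $P_i$ above $e$. Let $J=\lceil\log n\rceil$. For $0\le j\le J$, the edges of $P_i$ with a common value of $\lfloor z(e)/2^j\rfloor$ form a subpath, called a *cell of level $j$*. Each level refines the next. Cells of level 0 are single edges, and the only cell of level $J$ is $P_i$.

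Within each $P_i$ and each level, give the cells ranks $1,2,\dots$ in order of non-increasing length.

**The search.** Maintain subpaths $K_i\subseteq P_i$ whose endpoints have been queried and disagree, starting with $K_i=P_i$. A level is *open* if some $K_i$ is not contained in a single cell of that level. The open levels form an initial part of $\{0,\dots,J-1\}$.

A *guess* is a tuple $(j,c_1,\dots,c_k)$ in which $j$ is open and each $c_i$ is a level-$j$ cell sharing an edge with $K_i$. Its *mass* is

$$\prod_{i=1}^k\frac{2^{\nu(c_i)}}{\mathrm{rank}(c_i)^2}, \tag{13}$$

where $\nu(c_i)\in\{0,1,2\}$ counts the endpoints of $c_i$ that are interior vertices of $K_i$. Repeat the following round $3(4068B+\lceil\log J\rceil)$ times, stopping early if no level is open.

1. Choose $i$ such that $K_i$ is not contained in a single cell of the highest open level. Then every guess has $\nu(c_i)\ge1$.
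2. Place the mass of each guess on the uppermost endpoint of $c_i$ that is interior to $K_i$. Query a vertex that is a median of this mass distribution.
3. Replace $K_i$ by the one of its two parts whose endpoints disagree.

At the end, predict the more likely label of each vertex.

**Proposition 5.** *For every tree, all positive couplings and every $1\le B\le n$, this strategy runs in polynomial time, always makes at most*

$$12208\,B+3\lceil\log\lceil\log n\rceil\rceil$$

*queries, and has error at most $\mathrm{opt}_T(B)$.*

We prove this in the next section.

## 5 Proof of Proposition 5

The bound on the number of queries follows from the description. Lengths are compared by comparing products of the $\lambda_e$, and weights and values of $\Phi$ are rationals of polynomial size. By (13), the total mass of the guesses with given $j$ and $c_i$ factors into sums over the cells of single segments. So the guesses need not be listed, and each round takes polynomial time.

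To bound the error, put

$$g=\max_u\big(\Phi(S)-\Phi(S\cup\{u\})\big),\qquad\Delta=n\,\mathrm{opt}_T(B)-\Phi(S).$$

By Proposition 2, each greedy step decreased $\Phi$ by at least $g$. Propositions 2 and 3 therefore give

$$\Delta\ge Bg\ge0,\qquad\Phi(S\cup U)\ge\Phi(S)-|U|g\quad\text{for all }U\subseteq V. \tag{14}$$

The search queries only skeleton vertices, so it keeps the queried set closed and does not change the weights. By (12) and the monotonicity of $\Phi$, it suffices to show that the long segments and the final paths $K_i$ have expected total excess at most $\Delta$.

*Step 1: long segments.* Let $P$ have length $\ell>\ln50$, and fix one of its endpoints. Consider the interior vertices within distance $\ell/2$ of that endpoint, if there are any. Let $u$ be the farthest of them, at distance $c$.

Adding $u$ to $S$ increases no term of (11). For each vertex $x$ under consideration, (1) and (3) show that its term drops by

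$$w(x)\,\tfrac12\sinh(2d_x)(\tanh\ell-\tanh c)\ \ge\ (\cosh\ell-1)\,w(x)\frac{\sinh2d_x}{\sinh2\ell}.$$

These drops sum to at most $g$. Applying this at both endpoints gives $\mathrm{ex}(P)\le2g/(\cosh\ell-1)\le g/12$. By (14),

$$\sum_{P\text{ long}}\mathrm{ex}(P)\le4B\cdot g/12\le\Delta/3. \tag{15}$$

*Step 2: what the search achieves.* A round creates no new guess and increases no mass. At least half of the total mass was placed at the queried vertex or in the discarded part of $K_i$. Each guess placed there either disappears or has $\nu(c_i)$ reduced, so its mass is at least halved. Thus each round multiplies the total mass by at most $3/4$.

The initial mass is at most $J(4\sum_{r\ge1}r^{-2})^k\le J2^{12B}$. Since $(3/4)^3<1/2$, the final mass is less than $2^{-4056B}$.

For an edge $e$, let $\kappa_j(e)$ be the logarithm of the rank of its level-$j$ cell. Let $M_{ij}$ be the maximum of $\kappa_j$ over the edges of $P_i$ that carry a flip. Each final $K_i$ contains a flip. If level $j$ is still open, the cells of these flips form a guess of mass at least $2^{-2\sum_iM_{ij}}$. Hence

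$$\text{level }j\text{ is open at the end}\ \Longrightarrow\ \sum_iM_{ij}>2028B=26\cdot78B. \tag{16}$$

Let $j^*$ be the lowest level that is not open at the end. If $j^*=0$, every $K_i$ is a single edge and has no excess. Otherwise the interior of each $K_i$ has weight less than $2^{j^*}$, and the ratios in (12) are at most $1/2$. In both cases

$$\sum_i\mathrm{ex}(K_i)\le4B\sum_{j\text{ open at the end}}2^j. \tag{17}$$

*Step 3: the optimal strategy locates single flips.* For the analysis, consider a reference strategy. It queries $S$ and then runs an optimal strategy with budget $B$, adding each query with closure. It ends with a closed set $S'\supseteq S$ after at most $2B$ further queries, and its error is at most $\mathrm{opt}_T(B)$. By (12) and (14),

$$\mathbf E\sum_{P'\text{ disagreeing segment of }S'}\mathrm{ex}(P')\le\Delta+2Bg\le3\Delta. \tag{18}$$

The set $S'$ cuts each $P_i$ into segments. Their interior vertices keep their weights, because the skeleton of $S'$ does not branch at them.

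Let $I$ be the set of indices $i$ for which $P_i$ contains exactly one flip. For $i\in I$, let $e_i$ be the edge carrying that flip. Exactly one segment $P_i'$ of $S'$ inside $P_i$ disagrees. Let $\hat e_i$ be the edge containing the midpoint of $P_i'$, taking the upper edge in case of a tie. Define

$$D=\sum_{i\in I}|z(e_i)-z(\hat e_i)|.$$

Condition on the answers seen by the reference strategy and on $i\in I$. The flip is then uniform on $P_i'$, whose length is some $\ell\le\ln50$. The quantity $|z(e_i)-z(\hat e_i)|$ is the total weight of the vertices separating $e_i$ from $\hat e_i$. An interior vertex of $P_i'$ at distance $d$ from the nearer endpoint separates them with probability

$$\frac d\ell\le\frac{\sinh2\ell}{2\ell}\cdot\frac{\sinh2d}{\sinh2\ell}\le160\,\frac{\sinh2d}{\sinh2\ell}.$$

So the conditional expectation of the $i$-th term is at most $160\,\mathrm{ex}(P_i')$. By (18),

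$$\mathbf ED\le480\Delta. \tag{19}$$

*Step 4: counting cells.* Fix a level $j$, and condition on $X_S$ and $I$. The level-$j$ cells of the edges $e_i$, $i\in I$, are independent, and each cell has probability proportional to its length. The vector $(\hat e_i)_{i\in I}$ is determined by at most $2B$ answers, so it takes at most $2^{2B}$ values.

If $D\le2^{j+18}B$, then the integer vectors $(\lfloor z(e_i)/2^j\rfloor)_{i\in I}$ and $(\lfloor z(\hat e_i)/2^j\rfloor)_{i\in I}$ are within $\ell_1$-distance $R=(2^{16}+1)4B$. The number of integer vectors of dimension $|I|\le4B$ and $\ell_1$-norm at most $R$ is at most

$$2^{4B}\binom{R+4B}{4B}\le\big(2\mathrm e\,(2^{16}+2)\big)^{4B}\le2^{76B}.$$

So there is a fixed set $\mathcal C$ of at most $2^{78B}$ tuples of cells that contains the true tuple whenever $D\le2^{j+18}B$.

List all tuples of cells by non-increasing probability, breaking ties by increasing sum of ranks. A tuple with ranks $(r_i)$ comes no earlier than any of the $\prod_ir_i$ tuples whose ranks are coordinatewise at most $(r_i)$. Hence each of the first $2^{78B}$ tuples has $\prod_ir_i\le2^{78B}$. Their total probability is at least that of $\mathcal C$. Taking complements and removing the conditioning, we obtain

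$$\Pr\Big(\sum_{i\in I}\kappa_j(e_i)>78B\Big)\le\Pr(D>2^{j+18}B). \tag{20}$$

*Step 5: segments with several flips.* Now condition on $X_S$ only. Put $N_{ij}=\kappa_j(e_i)$ if $i\in I$, and $N_{ij}=0$ otherwise. The pairs $(M_{ij},N_{ij})$ are independent for different $i$.

Let $P_i$ have length $\ell$. Its number of flips is Poisson conditioned to be odd. This number equals 1 with probability $\ell/\sinh\ell$, and its mean is $\ell\cosh\ell/\sinh\ell$. For $\tau\ge0$, let $\theta$ be the fraction of the length of $P_i$ on which $\kappa_j>\tau$. Since $\cosh\ell\le26$,

$$\Pr(M_{ij}>\tau)\le\theta\,\frac{\ell\cosh\ell}{\sinh\ell}\le26\,\Pr(N_{ij}>\tau).$$

Color the indices $i$ independently and uniformly with 26 colors. For a fixed color, the variables $M_{ij}\mathbf 1[i\text{ has that color}]$ are independent, and each is stochastically dominated by $N_{ij}$. So their sum is stochastically dominated by $\sum_iN_{ij}$. If $\sum_iM_{ij}>26\cdot78B$, then the sum for some color exceeds $78B$. Averaging over $X_S$ and using (16) and (20), we get

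$$\Pr(\text{level }j\text{ is open at the end})\le26\,\Pr(D>2^{j+18}B). \tag{21}$$

Finally, $\sum_{j\ge0:\,2^j<y}2^j\le2y$ for every $y\ge0$. So (17), (21) and (19) give

$$\mathbf E\sum_i\mathrm{ex}(K_i)\le104B\cdot\frac{2\,\mathbf ED}{2^{18}B}\le\frac{99840}{2^{18}}\Delta\le\frac\Delta2.$$

Together with (15), this bounds the expected number of mistakes by $\Phi(S)+\Delta/3+\Delta/2\le n\,\mathrm{opt}_T(B)$. ■

## 6 Conclusion

We have determined the optimal adaptive error on the continuous Ising chain asymptotically for every length, and to second order for long chains (Proposition 1). On trees, a grid followed by a shared search matches the optimal error for budget $B$ with $O(B+\log\log n)$ queries (Proposition 5), and adaptivity can at best square the error, up to a factor 2 in the budget (Proposition 4).

We do not know whether a polynomial-time strategy can avoid the additive $\log\log n$, or how close to 1 the factor in the budget can be made. External fields and graphs with cycles also remain open, since the decomposition (12) is not available for them.
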